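# Self-Sustaining Disagreement in Bootstrapped Q-Learning with Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-Estimator (TE) and $K$-Estimator (KE) of Waltz and Okhrin reduce maximization bias by weighting actions according to two-sample tests. The corresponding deep algorithms take the variances for these tests from an ensemble of $Q$-functions, so the disagreement of the ensemble enters its own targets. We ask whether this disagreement dies out when the networks are replaced by tables. The answer is governed by a critical discount factor. Below it, all heads converge to the optimal action-values in every finite Markov decision process. Above it, some process has a fixed point at which the heads disagree. We determine the critical value exactly for the TE and two further kernels, and up to asymptotically matching bounds for the Gaussian kernel. For the settings of the original deep experiments it lies between 0.55 and 0.87, while the discount factor is 0.99. In a one-state example, every randomly initialized head ends with a vanishing fraction of the true value, with probability tending to one as the discount factor tends to one. The adaptive variant has attracting suboptimal fixed points at which its measured bias is exactly zero. Computing the tests from the ensemble mean restores convergence for every kernel and discount factor.

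*Keywords:* maximum expected value, two-sample testing, $Q$-learning, ensembles, spurious fixed points

## 1. Introduction

The target of $Q$-Learning contains a maximum of noisy estimates and is therefore biased upwards. Well-known remedies are the Double Estimator (van Hasselt, 2010), the Weighted Estimator (D'Eramo et al., 2016), and MaxMin $Q$-Learning (Lan et al., 2020). Waltz and Okhrin (2024) proposed the TE, which averages all actions that a test at level $\alpha$ cannot separate from the best one. Their KE replaces the test decision by a kernel weight.

Both estimators need variances, and Waltz and Okhrin obtain them in two ways. Their tabular algorithm divides a running variance by an effective sample size that tends to infinity. Its convergence theorem rests on this fact, since the estimator then approaches the maximum. Their deep algorithms, TE-BDQN and KE-BDQN, instead use the sample variance across the heads of a Bootstrapped DQN (BDQN; Osband et al., 2016). Nothing in this construction forces the variance to vanish. Disagreement widens the tests, wider tests make the heads average over different actions, and the resulting targets disagree again.

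This raises a question that, to our knowledge, has not been studied: *does the ensemble reach agreement if its heads are tables and data are unlimited?* For the ordinary BDQN it does, because each head simply runs $Q$-Learning. For the TE with $K$ heads and $M$ actions, we prove that convergence is guaranteed if and only if

$$
\gamma<\gamma^*=\frac{1}{1+c_K\left(1-\frac1M\right)|z_\alpha|},\qquad c_K=\sqrt{\frac{2\lfloor K^2/4\rfloor}{K(K-1)}},
\tag{1}
$$

where $z_\alpha$ is the standard Gaussian $\alpha$-quantile. A critical discount factor exists for a wide class of ensemble targets, and the failure above it can be severe. It is caused by giving each head its own test decisions, and it disappears when the heads share them.

Section 2 defines the tabular algorithms, and Section 3 establishes and evaluates the critical discount factor. Section 4 treats random initialization and the adaptive algorithm. Section 5 gives the repair, Section 6 discusses related work, and Section 7 concludes.

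## 2. Ensemble Learning with Test-Based Targets

### 2.1. Problem Definition

Fix $M\ge2$ and $K\ge2$. A finite Markov decision process (MDP) has finitely many states with $M$ actions each, bounded rewards with means $r(s,a)$, and a discount factor $\gamma\in(0,1)$. The transition probabilities $P(s'\mid s,a)$ may sum to less than one. The missing mass leads to a terminal state of value zero. We write $Q^*$ for the optimal action-values.

An *ensemble* $Q$ stores a vector $Q(s,a)\in\mathbb R^K$ for each pair, with one entry per head. Its values at a state form an *array* $Q(s)=x=(x_1,\dots,x_M)$, where $x_a=(x_{a,k})_{k\le K}$. For $y\in\mathbb R^K$, let $v(y)$ be the sample variance with divisor $K-1$, and let $\operatorname{rg}(y)=\max_ky_k-\min_ky_k$. The symbol $\|\cdot\|$ denotes the maximum norm.

Since $v$ is convex, its maximum on a cube is attained at a vertex. Hence

$$
v(y)\le\tfrac12c_K^2\operatorname{rg}(y)^2,
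\tag{2}
$$

with equality for the indicator vector of $\lfloor K/2\rfloor$ heads. Note that $c_K\le1$.

### 2.2. Target Rules

A *kernel* is a nondecreasing function $\kappa:(-\infty,0]\to[0,\infty)$ with $\kappa(0)>0$ and limit $\kappa(-\infty)=0$. Let $a_k$ be the smallest action maximizing $x_{a,k}$. The KE-BDQN (Waltz and Okhrin, 2024, Section 5.2) assigns to head $k$ the state value

$$
G_k(x)=\frac{\sum_a\kappa(T_{a,k})\,x_{a,k}}{\sum_a\kappa(T_{a,k})},\qquad
T_{a,k}=\frac{x_{a,k}-x_{a_k,k}}{\sqrt{v(x_a)+v(x_{a_k})}}.
\tag{3}
$$

We read $0/0$ as $0$, and a negative number divided by $0$ as $-\infty$. The TE is the case $\kappa(T)=\mathcal I(T\ge-z)$, where $\mathcal I$ is the indicator function, $z=|z_\alpha|$, and $\alpha\in(0,\frac12]$. The Gaussian kernel is the standard Gaussian cdf $\Phi$.

More generally, a *target rule* is a measurable map $G$ from arrays to $\mathbb R^K$ with three properties:

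- **(G1)** $G_k(x)$ is a convex combination of $x_{1,k},\dots,x_{M,k}$.
- **(G2)** $G(cx)=cG(x)$ for $c>0$, and $G$ commutes with permutations of the heads.
- **(G3)** $G_k(x)-\max_ax_{a,k}\to0$ as $R=\max_a\operatorname{rg}(x_a)\to0$, uniformly for $x$ in bounded sets.

Rule (3) clearly satisfies (G1) and (G2). For (G3), all denominators of the test statistics are at most $R$ by (2). An action with gap $g=x_{a_k,k}-x_{a,k}$ therefore lowers $G_k$ by at most $\max\{\sqrt R,\ g\,\kappa(-1/\sqrt R)/\kappa(0)\}$.

### 2.3. Tabular Version

With tables in place of networks, the gradient step at the visited pair $(s,a)$ becomes

$$
Q_{k,t+1}(s,a)=Q_{k,t}(s,a)+\tau_t(s,a)\,m_{k,t}\left[r_t+\gamma G_k\big(Q_{d(t)}(s'_t)\big)-Q_{k,t}(s,a)\right].
\tag{4}
$$

The reward $r_t$ and successor $s'_t$ are drawn afresh from the MDP, and $G$ is zero at the terminal state. The masks $m_{k,t}$ are independent Bernoulli variables with parameter $p\in(0,1]$. The deterministic index $d(t)\le t$ tends to infinity and models the target network.

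The learning rates are chosen before the transition and masks are drawn, and they vanish at unvisited pairs. Unless stated otherwise, they satisfy, almost surely and for all pairs,

$$
\tau_t(s,a)\in[0,1],\qquad\sum_t\tau_t(s,a)=\infty,\qquad\sum_t\tau_t(s,a)^2<\infty .
$$

We call (4) the *learning algorithm*. Its noise-free counterpart is *value iteration*, $Q_{t+1}=\mathcal TQ_t$, where

$$
(\mathcal TQ)(s,a)=r(s,a)\mathbf 1+\gamma\sum_{s'}P(s'\mid s,a)\,G\big(Q(s')\big).
$$

By (G3), the only fixed point of $\mathcal T$ at which the heads agree everywhere is $Q^*\mathbf 1$. Every other fixed point is called *spurious*.

## 3. The Critical Discount Factor

### 3.1. General Rules

A *spread* is a convex, positively homogeneous function $N:\mathbb R^K\to[0,\infty)$ that vanishes exactly on the constant vectors. The range and the standard deviation are examples. Adding a constant vector does not change $N$, and $N(y)\to0$ implies $\operatorname{rg}(y)\to0$. Define

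$$
\rho=\inf\Big\{\lambda:\ \text{some spread } N \text{ satisfies } N(G(x))\le\lambda\max_aN(x_a)\text{ for all }x\Big\},
$$

with $\inf\emptyset=\infty$, and put $\gamma^*=1/\rho$. Taking $x_1=\dots=x_M$ shows that $\rho\ge1$.

**Theorem 1.** *Let $G$ be a target rule.*

*(a) If $\gamma<\gamma^*$, then for every finite MDP and every initial ensemble, all heads converge to $Q^*$. This holds for value iteration, and almost surely for the learning algorithm.*

*(b) If $\gamma>\gamma^*$, some finite MDP with discount factor $\gamma$ has a spurious fixed point.*

*Proof.* (a) By (G1), $\|Q_t\|\le\max\{\|Q_0\|,\,r_{\max}/(1-\gamma)\}$, where $r_{\max}$ bounds the absolute rewards. With $\beta_t=p\,\tau_t(s,a)$, update (4) reads

$$
Q_{t+1}(s,a)=(1-\beta_t)Q_t(s,a)+\beta_t\big[(\mathcal TQ_{d(t)})(s,a)+\varepsilon_t(s,a)\big],
\tag{5}
$$

where the $\varepsilon_t$ are bounded martingale differences. Since $\sum_t\beta_t^2<\infty$, the series $\sum_t\beta_t\varepsilon_t$ converges almost surely. Value iteration is the case $\beta_t=1$, $\varepsilon_t=0$, $d(t)=t$.

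Choose $\lambda<1/\gamma$ and a spread $N$ as in the definition of $\rho$. By convexity and homogeneity,

$$
N\big((\mathcal TQ)(s,a)\big)\le\gamma\lambda\max_{s',a'}N\big(Q(s',a')\big).
$$

Let $L=\max_{s,a}\limsup_tN(Q_t(s,a))$, which is finite. Lemma 3(i) in Appendix A gives $L\le\gamma\lambda L$, so $L=0$. By (G3), it follows that

$$
\|\mathcal TQ_{d(t)}-Q^*\mathbf 1\|\le\gamma\|Q_{d(t)}-Q^*\mathbf 1\|+o(1).
$$

Applying Lemma 3(i) to $Q_t(s,a)-Q^*(s,a)\mathbf 1$ with the maximum norm shows in the same way that $\limsup_t\|Q_t-Q^*\mathbf 1\|=0$.

(b) Let $\Pi$ subtract from a vector its mean, and let $e_1,\dots,e_K$ be the unit vectors. The simplex $C_0=\operatorname{conv}\{\Pi e_1,\dots,\Pi e_K\}$ is a neighborhood of $0$ among the zero-sum vectors. Define increasing convex sets by

$$
C_{n+1}=\operatorname{conv}\Big(C_0\cup\big\{\gamma\,\Pi G(x):\ \Pi x_a\in C_n\text{ for all }a\big\}\Big),\qquad C=\bigcup_nC_n .
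$$

Suppose that $C$ is bounded. Then $N(y)=\inf\{c>0:\Pi y\in cC\}$ is a spread. If $c>\max_aN(x_a)$, the vectors $\Pi x_a/c$ lie in a common $C_n$. Thus $\gamma\,\Pi G(x)/c\in C$, and $N(G(x))\le c/\gamma$. This gives $\rho\le1/\gamma$, contrary to the assumption.

So $C$ is unbounded. Hence there are an index $n$ and an array $x^\circ$, with all $\Pi x^\circ_a\in C_n$, such that $\xi=\gamma\,\Pi G(x^\circ)$ has an entry of at least one.

We now collect a finite set $\mathcal S$ of arrays, starting with $x^\circ$ at level $n$. For an array $x$ at level $j\ge1$, write each $\Pi x_a\in C_j$ as a finite convex combination of points of $C_0$ and points $\gamma\,\Pi G(x')$ with all $\Pi x'_b\in C_{j-1}$. Add these arrays $x'$ at level $j-1$. After reaching level $0$, close $\mathcal S$ under permutations of the heads.

By (G2), the set $C'=\operatorname{conv}\{\gamma\,\Pi G(x):x\in\mathcal S\}$ is permutation invariant. Averaging the permutations of $\xi$ that place a largest entry in position $k$ gives

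$$
\frac K{K-1}\Big(\max_j\xi_j\Big)\,\Pi e_k\in C'\qquad(k=1,\dots,K).
$$

These points average to zero and the scalar factor exceeds one, so $C'\supseteq C_0$. Consequently, $\Pi x_a\in C'$ for all $x\in\mathcal S$ and all $a$. That is, there are probabilities $P(x'\mid x,a)$ on $\mathcal S$ for which

$$
x_a-\gamma\sum_{x'}P(x'\mid x,a)\,G(x')
$$

is a constant vector. Call its common entry $r(x,a)$. This defines an MDP with state set $\mathcal S$, and $Q(x,a)=x_a$ is a fixed point. The heads disagree at $x^\circ$, since otherwise (G2) would give $\xi=0$. ∎

Thus, apart from the boundary case, spurious fixed points are the only obstacle to a general convergence guarantee.

### 3.2. K-Estimator

For $u\ge0$, define

$$
w(u)=\frac{(M-1)\kappa(-u)}{\kappa(0)+(M-1)\kappa(-u)},\qquad\varphi(u)=u\,w(u).
$$

If $M-1$ actions trail the best one by $u$ standard errors, they receive total weight $w(u)$. The target then lies $\varphi(u)$ standard errors below the maximum. The function $w$ is nonincreasing, and $w(0)=1-1/M$. Put

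$$
\Delta=\sup_{u\ge0}\varphi(u),\qquad\Delta_0=\sup_{u\ge0}\big[\varphi(u)-\varphi(u+2/c_K)\big]_+ .
$$

**Lemma 1.** *Rule (3) satisfies $\rho\le1+c_K\Delta$.*

*Proof.* Assume $\Delta<\infty$, and let $R=\max_a\operatorname{rg}(x_a)$. Fix a head $k$, write $u_a=|T_{a,k}|$, and omit actions with $u_a=\infty$, which have zero weight. The inequality $\varphi(u_a)\le\Delta$ is equivalent to

$$
\kappa(-u_a)(u_a-\Delta)\le\frac{\Delta\,\kappa(0)}{M-1}.
$$

Summing over $a\ne a_k$ shows that the $\kappa$-weighted mean of all $u_a$ is at most $\Delta$. By (2), each gap is at most $u_ac_KR$. Therefore

$$
0\le\max_ax_{a,k}-G_k(x)\le c_K\Delta R .
$$

The maxima of two heads differ by at most $R$, so $\operatorname{rg}(G(x))\le(1+c_K\Delta)R$. ∎

The matching construction splits the heads into two groups that exchange roles between two states.

**Lemma 2.** *For $\eta\in[-1,1)$ and $u>0$, let $\theta=c_K\sqrt{(1+\eta^2)/2}$ and*

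$$
\lambda=\lambda(\eta,u)=1+\theta\left[\varphi(u)-\varphi\Big(u+\frac{1-\eta}{\theta}\Big)\right].
$$

*If $\lambda>1$ and $\gamma\ge1/\lambda$, some two-state MDP has a spurious fixed point of rule (3). In particular, $\rho\ge\lambda$. The MDP is deterministic if $\eta=-1$ and $\gamma=1/\lambda$.*

*Proof.* Let $e^+$ be the indicator vector of $\lfloor K/2\rfloor$ heads, and let $e^-=\mathbf 1-e^+$. On two states $s^\pm$, set

$$
Q(s^\pm,1)=e^\pm,\qquad Q(s^\pm,a)=\eta e^\pm-\theta u\mathbf 1\quad(a\ge2).
$$

Action 1 is the unique maximizer for every head, and the test statistics of the other actions have denominator $\theta$. Their gap is $\theta u$ where $e^\pm_k=0$, and $\theta u+1-\eta$ where $e_k^\pm=1$. Hence

$$
G\big(Q(s^\pm)\big)=\lambda e^\pm-\theta\varphi(u)\mathbf 1 .
$$

Let action 1 keep the state with probability $1/(\gamma\lambda)$. With probability $|\eta|/(\gamma\lambda)$, let each other action keep the state if $\eta\ge0$ and switch it if $\eta<0$. All remaining probability goes to the terminal state.

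Since $e^++e^-=\mathbf 1$, every vector $Q(s,a)-\gamma\sum_{s'}P(s'\mid s,a)G(Q(s'))$ is constant. Taking these constants as rewards makes $Q$ a spurious fixed point. Theorem 1(a) with $\gamma=1/\lambda$ then gives $\rho\ge\lambda$. ∎

Lemma 1 and the case $\eta=-1$ of Lemma 2 yield the following bounds.

**Theorem 2.** *For every kernel,*

$$
\frac1{1+c_K\Delta}\le\gamma^*\le\frac1{1+c_K\Delta_0}.
$$

The bounds coincide for kernels that vanish on $(-\infty,-2]$, because $2/c_K\ge2$. This determines $\gamma^*$ for the Epanechnikov and triangle kernels of Waltz and Okhrin (2024, Table 1).

For a continuous kernel, the intermediate value theorem shows that every $\gamma\in(1/(1+c_K\Delta_0),1)$ equals $1/\lambda(-1,u)$ for some $u$. The MDP of Lemma 2 is then deterministic, so the learning algorithm never leaves the spurious fixed point when started there.

**Corollary 1.**

*(a) If $\varphi$ fails to be nondecreasing, then $\gamma^*<1$. This applies whenever $u\kappa(-u)\to0$ as $u\to\infty$ and $\kappa(-u)>0$ for some $u>0$.*

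*(b) For $M=2$, we have $\gamma^*=1$ if and only if $\varphi$ is nondecreasing.*

*(c) For the Gaussian kernel, $\gamma^*\sim1/(c_K\sqrt{2\log M})$ as $M\to\infty$.*

*Proof.* (a) By subdividing an interval over which $\varphi$ drops, we find $0<u<u'\le u+2/c_K$ with $\varphi(u)>\varphi(u')$. As $\eta$ runs through $[-1,1)$, the ratio $(1-\eta)/\theta$ takes every value in $(0,2/c_K]$. Choose $\eta$ so that it equals $u'-u$, and apply Lemma 2.

(b) Let $\varphi$ be nondecreasing. All heads use the same denominator $\theta=\sqrt{v(x_1)+v(x_2)}$, which we may assume positive. Thus $G_k(x)=f(x_{1,k},x_{2,k})$, where, with $g=|b_1-b_2|$,

$$
f(b_1,b_2)=\max(b_1,b_2)-\theta\varphi(g/\theta)=\min(b_1,b_2)+g\,[1-w(g/\theta)].
$$

The first form shows that $f$ is nondecreasing in its smaller argument, and the second shows this for the larger one. Moreover, $f$ commutes with adding a constant. Therefore $G_k(x)-G_l(x)\le\max_a(x_{a,k}-x_{a,l})$, and the range certifies $\rho=1$. The converse is part (a).

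(c) Let $\ell=\sqrt{2\log M}$. The standard Gaussian tail bounds give $M\Phi(1-\ell)\to\infty$ and

$$
\sup_{u\ge\ell+1}Mu\,\Phi(-u)\le Me^{-(\ell+1)^2/2}\to0 .
$$

So $\varphi(\ell-1)\sim\ell$, while $\varphi\to0$ uniformly on $[\ell+1,\infty)$. Since also $\varphi(u)\le u$, we obtain $\Delta_0\sim\Delta\sim\ell$. ∎

Smoothing the test with the Gaussian or softmax kernel therefore does not remove the problem. A heavy tail can remove it. For the Cauchy cdf, $u\kappa(-u)=u\arctan(1/u)/\pi$ is increasing, so this kernel gives $\gamma^*=1$ when $M=2$.

### 3.3. T-Estimator

For the TE, we can also settle the boundary case and show that the spurious fixed points attract.

**Theorem 3.** *For the TE with $\alpha<\frac12$, the critical discount factor is given by (1). Moreover:*

*(a) For $\gamma=\gamma^*$, a deterministic two-state MDP has a spurious fixed point that the learning algorithm never leaves.*

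*(b) For $\gamma>\gamma^*$, a two-state MDP has a spurious fixed point $Q^\circ$ with the following property. There are $\delta_0,C>0$ such that, whenever $\|Q_0-Q^\circ\|\le\delta_0$, value iteration converges to $Q^\circ$ and the learning algorithm satisfies*

$$
\mathbb P(Q_t\to Q^\circ)\ge1-C\,\mathrm E\sum_{t,s,a}\tau_t(s,a)^2 .
$$

*Proof.* Here $\varphi(u)=(1-1/M)\,u\,\mathcal I(u\le z)$. Hence $\Delta=\Delta_0=(1-1/M)z$, and Theorem 2 gives (1). Part (a) is Lemma 2 with $\eta=-1$ and $u=z$.

For (b), apply Lemma 2 with $\eta=-1$ and $u<z$ so close to $z$ that $u+2/c_K>z$ and $\gamma\lambda\ge1$. At the resulting fixed point $Q^\circ$, maximizers are unique, denominators are positive, and no statistic equals $-z$. The weights in (3) are thus constant on a closed ball of some radius $\delta$ around $Q^\circ$. On this ball,

$$
\|\mathcal TQ-Q^\circ\|\le\gamma\|Q-Q^\circ\|,
\tag{6}
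$$

which settles value iteration.

Take $\delta_0=\gamma\delta$, and let $S_t=\sum_{j<t}\beta_j\varepsilon_j$ in the notation of (5). By Doob's inequality, the event $\sup_t\|S_t\|\le(1-\gamma)\delta/2$ has at least the stated probability for a suitable $C$. On this event, (6) and Lemma 3(ii) show by induction that $Q_t$ stays in the ball. Lemma 3(i) and (6) then give $Q_t\to Q^\circ$. ∎

The deep experiments of Waltz and Okhrin use $K=10$ and $\gamma=0.99$ on MinAtar, whose full action set has six elements (Young and Tian, 2019). Table 1 lists the critical values for their choices of kernel. At $\gamma=0.99$, the TE would need $\alpha>0.493$, which is practically the plain maximum.

| Rule | TE, $\alpha=0.1$ | TE, $\alpha=0.2$ | TE, $\alpha=0.3$ | TE, $\alpha=0.4$ | Gaussian KE |
|---|---|---|---|---|---|
| $\gamma^*$ | 0.557 | 0.657 | 0.754 | 0.864 | 0.676 to 0.677 |

*Table 1: Critical discount factors for $K=10$ and $M=6$. The last entry evaluates the two bounds of Theorem 2 numerically.*

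## 4. On the Severity of the Failure

### 4.1. A One-State Example

Consider a single state. The action *continue* pays 1 and returns to the state, so its optimal value is $1/(1-\gamma)$. The other $M-1$ actions pay 0 and terminate. We initialize their entries at the correct value zero, where they remain.

Take $p=1$ and $d(t)=t$, and let $y_t\in(0,\infty)^K$ hold the values of *continue*. With $\sigma(y)=\sqrt{v(y)}$, update (4) becomes

$$
y_{t+1}=(1-\tau_t)y_t+\tau_tF(y_t),\qquad F_k(y)=1+\gamma y_k\big[1-w\big(y_k/\sigma(y)\big)\big].
\tag{7}
$$

Here we allow any $\tau_t\in[0,1]$ with $\sum_t\tau_t=\infty$, which includes value iteration.

Fix $q\in(0,1)$ with $q\le2/(K-1)$, and put

$$
w_1=w(\sqrt K),\qquad w_2=w\Big(\frac{q\sqrt K}{1-q}\Big),\qquad B=1\Big/w\Big(\frac{\sqrt K}{1-q}\Big).
$$

None of these quantities depends on $\gamma$.

**Theorem 4.** *Assume $qw_2>w_1$.*

*(a) Suppose that $(1-q)(1-\gamma)\le\gamma(qw_2-w_1)$, and let $H=(1-q)/[\gamma q(w_2-w_1)]$. Then the set*

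$$
\mathcal D=\{y:\ y_1\ge H,\ \ 0<y_k\le qy_1\text{ for }k\ge2\}
$$

*is invariant under (7). Every trajectory in it satisfies $\limsup_ty_{k,t}\le1/w_2$ for $k\ge2$, and $\limsup_ty_{1,t}\le B$.*

*(b) Suppose that $\kappa$ is continuous and strictly increasing, so that $B<\infty$. Initialize the heads independently and uniformly on $(0,1/(1-\gamma))$. Then*

$$
\mathbb P\Big(\limsup_{t\to\infty}\max_ky_{k,t}\le B\Big)\to1\qquad\text{as }\gamma\to1 .
$$

The proof is given in Appendix B.

For $K=10$, $M=6$, and $\gamma=0.99$, the choice $q=0.07$ satisfies the conditions of part (a) for every rule in Table 1. The TE has $w_1=0$ and $w_2=5/6$, and the Gaussian kernel has $w_1<0.008$ and $w_2>0.802$. In all cases $H<17$. Inside $\mathcal D$, nine of the ten heads end below 1.25, although the true value is 100. The Gaussian kernel with these $K$ and $M$ also satisfies the conditions of part (b).

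These errors carry over to the policy. Add an initial state in which the agent can enter the example for free or terminate with reward $B+1$. In the situation of part (b), every head eventually prefers to terminate and earns $B+1$ instead of $\gamma/(1-\gamma)$. In the numerical example, a terminal reward of 2 makes the majority vote earn 2 instead of 99.

Waltz and Okhrin mention a covariance correction of the test statistic as an option. It has no effect in this example, because the terminating actions have zero variance.

### 4.2. Adaptive TE-BDQN

The adaptive algorithm (Waltz and Okhrin, 2024, Section 6.2) lets each head act greedily for at most $T_{\rm Ada}$ steps after every target update. It then changes the significance level by

$$
\alpha\leftarrow\alpha+\frac{\tau_{\rm Ada}}K\sum_{k}\sum_{j}\big[R_{k,j}-Q_k(s_{k,j},a_{k,j})\big],
\tag{8}
$$

where $R_{k,j}$ is the multi-step return from step $j$, completed by the head's own maximal value. One might expect (8) to detect underestimation and raise $\alpha$ until the problem disappears. However, the errors can be confined to actions that no greedy roll-out takes.

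**Theorem 5.** *Let $M\ge3$ and $\gamma>\frac12$, and put*

$$
V=\frac1{1-\gamma},\qquad b=\frac{2(M-\gamma)+1}{M-2},\qquad\sigma=\frac{\gamma(V+2)}{\sqrt K}.
$$

*There are a deterministic two-state MDP with optimal state values $V$ and an ensemble $Q^\circ$ such that, for every $\alpha$ with $b<z\sigma<V$:*

1. *$Q^\circ$ is a spurious fixed point of the TE.*
2. *Along every greedy roll-out, each head predicts its return exactly. In particular, the increment in (8) is zero.*
3. *In one of the states, $K-1$ heads choose an action with return zero.*
4. *Value iteration combined with (8) converges to $Q^\circ$ from all starting points sufficiently close to $(Q^\circ,\alpha)$.*

*Proof.* Each of two states $s^\pm$ has an action *stay* with reward 1, a terminating action *stop* with reward 0, and $M-2$ actions *switch* that lead to the other state with reward $-b-\gamma V$. Staying is optimal and has value $V$.

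Call head 1 *right* at $s^+$ and *wrong* at $s^-$, and reverse these labels for all other heads. Define $Q^\circ$ by

| | stay | stop | switch |
|---|---|---|---|
| right head | $V$ | $0$ | $-b-\gamma(V+2)$ |
| wrong head | $1-2\gamma$ | $0$ | $-b$ |

In the first and third columns, one head differs from the others by $\gamma(V+2)$. These columns therefore have standard deviation $\sigma$, while the second has standard deviation zero.

A right head is maximized by *stay*. Its statistic for *stop* is $-V/\sigma<-z$. Its gap to *switch* exceeds $(1+\gamma)V>\sqrt2\,V$, with denominator $\sqrt2\,\sigma$, so *switch* is rejected as well. Hence $G_k=V$.

A wrong head is maximized by *stop*. Since $2\gamma-1<b<z\sigma$, it rejects no action, and

$$
G_k=\frac{1-2\gamma-(M-2)b}{M}=-2 .
$$

Substituting $V$ and $-2$ into $\mathcal T$ reproduces the table, which proves claim 1. Right heads stay forever and earn $V$. Wrong heads stop and earn 0. This proves claims 2 and 3.

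All comparisons above are strict, so greedy actions and test decisions are constant near $(Q^\circ,\alpha)$. There, (6) holds, and each summand in (8) has absolute value at most $2\|Q-Q^\circ\|$. As long as the iterates remain in this neighborhood, the total movement of $\alpha$ is thus at most $2\tau_{\rm Ada}T_{\rm Ada}\|Q_0-Q^\circ\|/(1-\gamma)$. For sufficiently close starting points, they remain there by induction, and claim 4 follows from (6). ∎

For any $z\in(0,\sqrt K)$, the condition $b<z\sigma<V$ holds when $\gamma$ is close to one. For $K=10$, $M=6$, and $\gamma=0.99$, it covers all $\alpha\in[0.001,0.46]$. This includes the initial value 0.25 used by Waltz and Okhrin.

## 5. Pooled Test Statistics

All of the failures above rely on different heads using different weights. We therefore compute the statistics once, from the ensemble means $\bar x_a=K^{-1}\sum_kx_{a,k}$. With $\bar a$ the smallest maximizer of $\bar x_a$, define

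$$
\bar G_k(x)=\sum_a\omega_a\,x_{a,k},\qquad
\omega_a\propto\kappa\left(\frac{\bar x_a-\bar x_{\bar a}}{\sqrt{v(x_a)+v(x_{\bar a})}}\right),\qquad\sum_a\omega_a=1 .
\tag{9}
$$

Each head still bootstraps from its own values. The average of the $K$ targets is the KE of the ensemble means, so the kernel keeps its role as a bias control.

**Corollary 2.** *Rule (9) has $\gamma^*=1$ for every kernel and all $K,M\ge2$. Hence all heads converge to $Q^*$ in every finite MDP with $\gamma<1$. For the TE, this remains true if $\alpha$ is adapted from past data within an interval $[\alpha_{\min},\frac12]$ with $\alpha_{\min}>0$.*

*Proof.* Properties (G1) and (G2) are immediate. Property (G3) follows as in Section 2.2, since $|x_{a,k}-\bar x_a|\le R$. The vector $\bar G(x)$ is a convex combination of the vectors $x_a$, so $N(\bar G(x))\le\max_aN(x_a)$ for every spread $N$. Thus $\rho=1$, and Theorem 1(a) applies.

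The proof of that theorem uses only this inequality, (G1), and (G3). All three hold uniformly over $\alpha\in[\alpha_{\min},\frac12]$, which gives the last claim. ∎

## 6. Related Works

The closest result is the convergence theorem of Waltz and Okhrin (2024, Theorem 1). It concerns a single table with a variance estimate based on effective sample sizes, and our findings do not contradict it. Littman and Szepesvári (1996) proved convergence for non-expansive replacements of the maximum, and Lan et al. (2020) did so for non-expansive ensemble targets. Theorem 1(a) also covers discontinuous rules, because it only requires the disagreement to contract. Its stochastic approximation step follows Tsitsiklis (1994).

Asadi and Littman (2017) exhibited multiple fixed points of the Boltzmann operator at a fixed temperature. Ren et al. (2021) found non-optimal fixed points of Double $Q$-Learning under persistent approximation error. In our setting, neither a temperature nor a noise level is imposed from outside. The exact solution $Q^*\mathbf 1$ is always a fixed point, and the ensemble itself produces the uncertainty that keeps it away from this solution. The definition of $\rho$ is modeled on the norm characterization of the joint spectral radius (Rota and Strang, 1960), and Theorem 1(b) plays a role similar to the theorem of Berger and Wang (1992).

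The idea of letting heads evaluate a common action choice is not new. It appears in Menon and Ravindran (2017), and Chen et al. (2026) select actions from an ensemble average. Ghasemipour et al. (2022) evaluate a common policy with separate targets, after showing that shared pessimistic targets can become optimistic. Rule (9) applies this design to the test weights.

## 7. Conclusion

An ensemble that uses its own variance in two-sample tests can sustain that variance indefinitely, even with tables, unlimited data, and a deterministic environment. We have identified the discount factor at which this becomes possible, shown that the resulting policies can lose almost all of the return, and given a modification that always converges.

Several questions remain open. For smooth kernels with unbounded support, Theorem 2 gives bounds rather than an exact value. For general rules, we have not settled the case $\gamma=\gamma^*$ or shown that the fixed points of Theorem 1(b) attract. Finally, our results concern tabular MDPs. Whether the same mechanism contributes to the persistent biases reported on MinAtar could be tested by comparing rules (3) and (9).

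## References

Asadi, K., Littman, M.L., 2017. An alternative softmax operator for reinforcement learning. *International Conference on Machine Learning*.

Berger, M.A., Wang, Y., 1992. Bounded semigroups of matrices. *Linear Algebra and its Applications* 166, 21–27.

Chen, B., Wang, Y., Liu, H., Yang, X., Li, W., 2026. Understanding and stabilizing deep Q-learning via controlled bootstrapping and regulated value dynamics. arXiv:2608.16182.

D'Eramo, C., Restelli, M., Nuara, A., 2016. Estimating maximum expected value through Gaussian approximation. *International Conference on Machine Learning*.

Ghasemipour, S.K.S., Gu, S.S., Nachum, O., 2022. Why so pessimistic? Estimating uncertainties for offline RL through ensembles, and why their independence matters. arXiv:2205.13703.

van Hasselt, H., 2010. Double Q-learning. *Advances in Neural Information Processing Systems*.

Lan, Q., Pan, Y., Fyshe, A., White, M., 2020. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *International Conference on Learning Representations*.

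Littman, M.L., Szepesvári, C., 1996. A generalized reinforcement-learning model: Convergence and applications. *International Conference on Machine Learning*.

Menon, R.R., Ravindran, B., 2017. Shared learning: Enhancing reinforcement in Q-ensembles. arXiv:1709.04909.

Osband, I., Blundell, C., Pritzel, A., Van Roy, B., 2016. Deep exploration via bootstrapped DQN. *Advances in Neural Information Processing Systems*.

Ren, Z., Zhu, G., Hu, H., Han, B., Chen, J., Zhang, C., 2021. On the estimation bias in double Q-learning. *Advances in Neural Information Processing Systems*.

Rota, G.-C., Strang, G., 1960. A note on the joint spectral radius. *Indagationes Mathematicae* 22, 379–381.

Tsitsiklis, J.N., 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202.

Waltz, M., Okhrin, O., 2024. Addressing maximization bias in reinforcement learning with two-sample testing. *Artificial Intelligence* 336, 104204. arXiv:2201.08078.

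Young, K., Tian, T., 2019. MinAtar: An Atari-inspired testbed for thorough and reproducible reinforcement learning experiments. arXiv:1903.03176.

## Appendix A. An Averaging Lemma

The following deterministic statement is a standard step in stochastic approximation.

**Lemma 3.** *Let $\beta_t\in[0,1]$ with $\sum_t\beta_t=\infty$. Let $Z_{t+1}=(1-\beta_t)Z_t+\beta_t(U_t+\varepsilon_t)$ in $\mathbb R^K$, and put $S_t=\sum_{j<t}\beta_j\varepsilon_j$.*

*(i) If $S_t$ converges, then $\limsup_tN(Z_t)\le\limsup_tN(U_t)$ for every convex, positively homogeneous $N:\mathbb R^K\to[0,\infty)$.*

*(ii) If $\|Z_0\|\le c$ and $\|U_j\|\le c$ for all $j<t$, then $\|Z_t\|\le c+2\sup_j\|S_j\|$.*

*Proof.* Define $W_0=0$ and $W_{t+1}=(1-\beta_t)W_t+\beta_t\varepsilon_t$. Then

$$
S_{t+1}-W_{t+1}=(1-\beta_t)(S_t-W_t)+\beta_tS_t .
$$

So $S_t-W_t$ is a convex combination of $S_0,\dots,S_t$, and $\|W_t\|\le2\sup_j\|S_j\|$. Since $\prod_{j\ge n}(1-\beta_j)=0$ for every $n$, the same recursion gives $W_t\to0$ whenever $S_t$ converges.

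The difference $Y_t=Z_t-W_t$ satisfies $Y_{t+1}=(1-\beta_t)Y_t+\beta_tU_t$, which proves (ii). It also gives $N(Y_{t+1})\le(1-\beta_t)N(Y_t)+\beta_tN(U_t)$, and hence $\limsup_tN(Y_t)\le\limsup_tN(U_t)$. Finally, $N(Z_t)\le N(Y_t)+N(W_t)$ and $N(W_t)\to0$, which proves (i). ∎

## Appendix B. Proof of Theorem 4

**Part (a).** We first show that every $y\in\mathcal D$ satisfies

$$
\frac{(1-q)y_1}{\sqrt K}\le\sigma(y)\le\frac{y_1}{\sqrt K}.
\tag{10}
$$

Replacing $y_2,\dots,y_K$ by their mean cannot increase the variance, which gives the lower bound. For the upper bound, let $A_1=\sum_{k\ge2}y_k$ and $A_2=\sum_{k\ge2}y_k^2$. Then

$$
(K-1)v(y)=\frac{K-1}Ky_1^2+A_2-\frac{A_1^2+2y_1A_1}K .
$$

Since $A_1^2\ge A_2$ and $A_2\le qy_1A_1\le2y_1A_1/(K-1)$, the last two terms have a nonpositive sum. This proves (10).

As $w$ is nonincreasing, (10) implies $1/B\le w(y_1/\sigma)\le w_1$, and $w(y_k/\sigma)\ge w_2$ for $k\ge2$. The assumption of part (a) is equivalent to $H(1-\gamma+\gamma w_1)\le1$. Therefore

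$$
F_1(y)\ge1+\gamma(1-w_1)H\ge H,
$$

$$
F_k(y)-qF_1(y)\le1-q-\gamma q(w_2-w_1)y_1\le0\qquad(k\ge2).
$$

Thus $F$ maps the convex set $\mathcal D$ into itself, and $\mathcal D$ is invariant under (7).

For $k\ge2$, we also have $y_{k,t+1}\le(1-\tau_tw_2)y_{k,t}+\tau_t$. Since $\sum_t\tau_t=\infty$, this yields $\limsup_ty_{k,t}\le1/w_2$. If $B<\infty$, the same argument with $1/B$ in place of $w_2$ bounds the first head.

**Part (b).** Let $\gamma\ge\frac12$ be close enough to one for the assumption of part (a) to hold. For fixed $\sigma$, the right-hand side of (7) is nondecreasing in a head's own value. The order of the heads is therefore preserved, and we may assume $y_{1,t}\ge y_{2,t}\ge\dots\ge y_{K,t}$. Write $q_t=y_{2,t}/y_{1,t}$.

Fix $\bar q\in(q,1)$. We construct a constant $L$, independent of $\gamma$ and of the learning rates, such that the trajectory enters $\mathcal D$ whenever $q_0\le\bar q$ and $y_{1,0}\ge L$. Since $w$ is continuous and strictly decreasing,

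$$
h=\min\Big\{w(\bar qu)-w(u):\ 1\le u\le\frac{\sqrt K}{1-\bar q}\Big\}>0 .
$$

Put

$$
L_0=\max\Big\{\frac4{qh},\ \frac{2(1-q)}{q(w_2-w_1)}\Big\},\qquad L=L_0\,(2M)^{1+8/(qh)} .
$$

Note that $L_0\ge\max\{H,1\}$.

Suppose that $q<q_t\le\bar q$ and $y_{1,t}\ge L_0$. As in (10) and (2), we have $(1-\bar q)y_{1,t}/\sqrt K\le\sigma(y_t)\le y_{1,t}$. Hence $w(y_{2,t}/\sigma)-w(y_{1,t}/\sigma)\ge h$, and

$$
y_{2,t+1}-q_ty_{1,t+1}\le\tau_t\big[1-\gamma qh\,y_{1,t}\big]\le-\tau_t\,qh\,y_{1,t}/4 .
$$

Because $y_{1,t+1}\le y_{1,t}+1\le2y_{1,t}$, this gives

$$
q_{t+1}\le q_t-\tau_t\,qh/8 .
\tag{11}
$$

On the other hand, $w\le1-1/M$ and $\gamma\ge\frac12$ imply that, at all times,

$$
y_{1,t+1}\ge\Big(1-\tau_t+\frac{\tau_t}{2M}\Big)y_{1,t}\ge(2M)^{-\tau_t}\,y_{1,t},
\tag{12}
$$

by the weighted inequality of arithmetic and geometric means.

Let $t^*$ be the first time at which $\sum_{j<t^*}\tau_j\ge8/(qh)$. This sum is at most $1+8/(qh)$, so (12) keeps $y_{1,t}\ge L_0$ for all $t\le t^*$. If $q_t>q$ held for all $t<t^*$, then (11) would give $q_{t^*}\le\bar q-1<0$, which is impossible. The trajectory therefore enters $\mathcal D$. By part (a) and $1/w_2\le B$, every head then has upper limit at most $B$.

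Under uniform initialization, the distribution of $q_0$ does not depend on $\gamma$, and $q_0<1$ almost surely. Moreover, $\mathbb P(y_{1,0}\ge L)\to1$ as $\gamma\to1$. Letting first $\gamma\to1$ and then $\bar q\to1$ proves the claim. ∎
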